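\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\head}[1]{\vskip .1in\noindent\textbf{#1. }}
\newcommand{\done}{\hfill$\square$}

\title{An inverse view of $\ell_2$ regularization:\\ the solution path determines the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the $\ell_2$-regularized solution path of logistic regression determines the training data, although the path is only a curve in $\R^p$ and the sample size $n$ may be far larger than $p$. Under an explicit condition that holds almost everywhere, an arbitrarily short arc identifies every signed observation $Y_iX_i$ among all data sets of size at most $n$. Unless the observations are collinear, the values of the tuning parameter are not needed. The scalar curve of training losses alone identifies the data up to an orthogonal transformation. These facts follow from a rigidity theorem, valid also for the exponential, Poisson and multinomial losses, which we derive from Ax's theorem on functional transcendence. We then find the exact number of grid points required. For every $n$, every $p$ and every choice of grid, $n+1$ regularized solutions identify almost every data set, whereas $n$ solutions fail on an open set of data. For approximate paths, suboptimality $\epsilon$ locates almost every bounded data set to within $\mathcal O(\epsilon^{1/2})$, but in the worst case $\epsilon$ must be exponentially small in $n$. Finally, an example with the exponential loss shows that gradient flow does not share the rigidity of the regularization path.
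\end{abstract}

\section{Introduction}
\label{sec:intro}
Regularized models are seldom fitted at only one value of the tuning parameter. Standard software returns a whole sequence of solutions together with their training losses \citep{friedman2010}, and much effort has gone into computing such paths accurately \citep{rosset2004,ndiaye2019,liu2023,dong2025}. For the $\ell_2$ penalty, \citet{zhu2021} proved that the path is the unique solution of an ordinary differential equation (ODE) built from the gradient and Hessian of the loss. They contrasted this ODE with gradient flow, and bounded the number of grid points needed to obtain the path from the data. We ask the converse question. Can the data be obtained from the path, and if so, from how many grid points?

Existing results on data reconstruction suggest that linear predictors reveal little. One fitted vector gives $p$ equations for $np$ unknowns, and non-identifiability for linear models has been pointed out by \citet{runkel2024} and \citet{shen2026}. The closest positive result we know is due to \citet{balle2022}, who recover one observation from a regularized generalized linear model when the other $n-1$ are known.

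Recovery of an entire sample has been studied mainly for models with many parameters. \citet{haim2022} reconstructed images from the optimality conditions of neural networks, and \citet{shen2026} studied identifiability from such conditions for polynomial activations. For random features, \citet{iurada2025} proved approximate identification results when the number of parameters exceeds the number of unknowns by logarithmic factors. A recent preprint \citep{decay2026} obtains identifiability by a dimension count at generic neurons. In the last two works, the unknown sample is probed at generic points. A regularization path offers no such freedom: it probes the loss along a single curve, and that curve is chosen by the data themselves.

To state our results, let $L$ be a differentiable convex loss on $\R^p$ and put
\begin{equation}
\label{eq:path}
\theta(c)=\mathop{\rm argmin}_{\theta\in\R^p}\Big\{cL(\theta)+\tfrac12\|\theta\|_2^2\Big\},\qquad c\ge0 .
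\end{equation}
Our $c$ is the quantity $C(t)=e^t-1$ of \citet{zhu2021}. The main example is logistic regression with predictors $X_i\in\R^p$ and labels $Y_i\in\{\pm1\}$, whose loss is
\begin{equation}
\label{eq:logistic}
L_Z(\theta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-z_i^\top\theta}\big),\qquad z_i=Y_iX_i .
\end{equation}
We call $Z=(z_1,\dots,z_n)\in\R^{p\times n}$ the \textit{data set} and denote its path by $\theta_Z(c)$. The most one can hope to recover is $Z$ up to the order of its columns. If some predictor is known to be positive, this gives every pair $(X_i,Y_i)$.

Our contributions are the following.
\begin{itemize}
\item For a class of losses containing \eqref{eq:logistic}, we prove that any arc of the path determines $\nabla L$ on the whole linear span of the path, and that the training loss curve determines the path up to an orthogonal map. No genericity is assumed.
\item We deduce that the logistic path identifies the data, even as an unparametrized curve.
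\item We show that exactly $n+1$ grid points are needed to identify almost every data set of size $n$. The threshold depends neither on $p$ nor on the location of the grid points.
\item We give a positive and a negative result for $\epsilon$-suboptimal paths, which are what path-following algorithms return.
\end{itemize}

The main tool is the functional analogue of Schanuel's conjecture proved by \citet{ax1971}. Transcendence degree counts of the kind we use are familiar in the model theory of exponentiation \citep[see, e.g.,][]{kirby2010}, but we know of no earlier application to regularization paths. Once $\nabla L$ is known on a subspace, the data are read off by the classical linear independence argument for sums of sigmoids \citep{sussmann1992}. The new steps are the passage from a curve to a subspace and the treatment of finite grids.

Section~\ref{sec:properties} contains the rigidity theorem. Section~\ref{sec:recovery} applies it to arcs and then treats finite grids, and Section~\ref{sec:approx} deals with approximate paths. Examples marking the limits of the theory appear in Section~\ref{sec:examples}, followed by open questions in Section~\ref{sec:discussion}. All proofs are in the Appendix.

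\section{Algebraic properties of the solution path}
\label{sec:properties}
We begin with an informal count. The path is characterized by
\begin{equation}
\label{eq:opt}
\theta(c)+c\nabla L(\theta(c))=\bm 0 ,
\end{equation}
and the ODE of \citet{zhu2021} is the derivative of this identity. For logistic regression, set $u_i(c)=\exp(z_i^\top\theta(c))$. Then \eqref{eq:opt} gives
\[
\log u_i=\frac cn\sum_{j=1}^n\frac{z_i^\top z_j}{1+u_j},\qquad i=1,\dots,n .
\]
So the $2n$ functions $u_i$ and $\log u_i$ are rational in the $n+1$ functions $c,u_1,\dots,u_n$. Barring linear relations among the $\log u_i$, Ax's theorem says that at least $n+1$ of those $2n$ functions are algebraically independent. This leaves no room for any polynomial relation among $c,u_1,\dots,u_n$. An identity in these quantities can therefore hold along the path only if it also holds off the path.

To make this precise, call a function of $(c,\theta)\in\R\times\R^p$ \textit{admissible} if it has the form
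\[
F(c,\theta)=\frac{P(c,e^{a_1^\top\theta},\dots,e^{a_q^\top\theta})}{P_0(e^{a_1^\top\theta},\dots,e^{a_q^\top\theta})}
\]
for some $a_1,\dots,a_q\in\R^p$ and real polynomials $P,P_0$, where the denominator has no zero on $\R^p$. Sums and products of admissible functions are admissible.

\head{Assumption (E)} The loss $L:\R^p\to\R$ is convex, differentiable and bounded below, and each coordinate of $\nabla L$ is admissible.
\vskip .1in

Logistic, multinomial and Poisson regression satisfy (E) for any data, as does the exponential loss. Throughout, an \textit{interval} is a nonempty open subinterval of $(0,\infty)$, an \textit{arc} is its image under the path, and
\[
V={\rm span}\{\theta(c):c>0\}.
\]

\begin{thm}
\label{thm:rigid}
Let $L$ satisfy Assumption (E) and let $F$ be admissible. If $F(c,\theta(c))=0$ for all $c$ in an interval, then $F(c,v)=0$ for all $c\in\R$ and all $v\in V$.
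\end{thm}

The next result identifies $V$ and describes all polynomial relations among the coefficients.

\begin{cor}
\label{cor:span}
Under Assumption (E),
\begin{itemize}
\item[(i)] $V$ is the smallest linear subspace that $\nabla L$ maps into itself;
\item[(ii)] if a polynomial $P$ satisfies $P(c,\theta(c))=0$ on an interval, then $P$ vanishes on $\R\times V$.
\end{itemize}
\end{cor}

Part (i) is a nonlinear version of the fact that the ridge regression path spans a Krylov space. Part (ii) has no counterpart for least squares, whose path is a rational curve. It says that every algebraic relation along the path is a consequence of linear ones.

\section{Recovery of the data from the solution path}
\label{sec:recovery}
We first suppose that a continuum of solutions is observed, and then that only finitely many are. A bar marks quantities belonging to a competing loss or data set.

\subsection{Recovery from an arc}
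\begin{thm}
\label{thm:arc}
Let $L$ and $\bar L$ satisfy Assumption (E) on $\R^p$, with paths $\theta$ and $\bar\theta$.
\begin{itemize}
\item[(i)] The two paths agree on an interval if and only if $\nabla\bar L=\nabla L$ on $V$.
\item[(ii)] The following are equivalent: (a) $\|\theta(c)\|_2=\|\bar\theta(c)\|_2$ on an interval; (b) $L(\theta(c))-\bar L(\bar\theta(c))$ is constant on an interval; (c) there is an orthogonal matrix $O$ with $\bar\theta(c)=O\theta(c)$ for all $c\ge0$.
\end{itemize}
\end{thm}

\citet{zhu2021} emphasize that the speed at which the path is traversed is immaterial. It is thus natural to ask what the curve alone reveals. For logistic regression, almost nothing is lost.

\begin{thm}
\label{thm:trace}
Let $L$ and $\bar L$ be logistic losses of arbitrary sample sizes, and suppose that $\dim V\ge2$. If an arc of $\theta$ is contained in the set $\{\bar\theta(c):c\ge0\}$, then $\nabla\bar L=\kappa\nabla L$ on $V$ for a constant $\kappa>0$.
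\end{thm}

To pass from the loss to the data, let $b=\sum_iz_i$. We call $Z$ \textit{regular} if the numbers $|z_i^\top b|$ are nonzero and pairwise distinct, and no nonempty set of columns sums to zero. Each requirement is the nonvanishing of a polynomial, and all of them hold for $z_i=(i,0,\dots,0)^\top$. Hence almost every $Z$ is regular.

\begin{cor}
\label{cor:data}
Let $Z\in\R^{p\times n}$ be regular and let $\bar Z\in\R^{p\times m}$ be arbitrary, with $m\le n$.
\begin{itemize}
\item[(i)] If $\theta_{\bar Z}=\theta_Z$ on an interval, then $\bar Z$ is a reordering of $Z$. If ${\rm rank}\,Z\ge2$, it suffices that the path of $\bar Z$ contains an arc of the path of $Z$ as a set.
\item[(ii)] If the two paths have equal norms on an interval, or equal training losses on an interval, then $\bar Z$ is a reordering of $OZ$ for some orthogonal $O$.
\end{itemize}
\end{cor}

The sample size need not be known, since $Z$ is the smallest data set consistent with the arc. By part (ii), the exact training loss curve determines all the inner products $z_i^\top z_j$, even if no coefficient is ever reported.

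\subsection{Recovery from finitely many grid points}
Fix any grid $0<c_1<\dots<c_N$ and define
\[
\Phi(Z)=\big(\theta_Z(c_1),\dots,\theta_Z(c_N)\big)\in\R^{p\times N}.
\]
A \textit{competitor} of $Z\in\R^{p\times n}$ is a data set with at most $n$ columns that has the same $N$ solutions as $Z$ and is not a reordering of $Z$.

\begin{thm}
\label{thm:grid}
For all $n,p\ge1$ and every grid, the following hold.
\begin{itemize}
\item[(i)] If $N\ge n+1$, then Lebesgue-almost every $Z$ has no competitor.
\item[(ii)] If $N=n$, then almost every $Z$ has finitely many competitors, and every $Z$ in some nonempty open set has at least one.
\item[(iii)] If $N<n$, then almost every $Z$ has uncountably many competitors.
\end{itemize}
\end{thm}

Thus the $np$ unknowns are identified by $(n+1)p$ numbers. Part (i) does not follow from Corollary~\ref{cor:data} by the usual dimension count. That count, as developed by \citet{sontag2002}, needs a generic grid and gains only one equation per grid point, so it leads to $np+1$ points. The content of part (i) is that all $p$ equations at each grid point are effective, for every grid. When each grid point does supply only one number, Sontag's argument is the appropriate tool, and it gives the following.

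\begin{cor}
\label{cor:scalar}
Let $Z\in\R^{p\times n}$ be regular and $N\ge np+1$. For almost every grid, each $\bar Z\in\R^{p\times n}$ with the same $N$ training losses as $Z$ is a reordering of $OZ$ for some orthogonal $O$.
\end{cor}

\section{Recovery-error bounds for approximate paths}
\label{sec:approx}
We now use the accuracy criterion of \citet{zhu2021}. In our parametrization their scaled objective is $f_{Z,c}(\theta)=(cL_Z(\theta)+\frac12\|\theta\|_2^2)/(1+c)$. Fix $0<c_{\max}<\infty$. A path $\tilde\theta$ is \textit{$\epsilon$-suboptimal} for $Z$ if
\[
\sup_{0\le c\le c_{\max}}\big\{f_{Z,c}(\tilde\theta(c))-f_{Z,c}(\theta_Z(c))\big\}\le\epsilon .
\]
Let $\mathcal Z$ be the set of $p\times n$ matrices whose columns have norm at most one, and let ${\rm dist}(Z,\bar Z)=\min_\pi\max_i\|z_i-\bar z_{\pi(i)}\|_2$, the minimum being over permutations.

\begin{thm}
\label{thm:approx}\leavevmode
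\begin{itemize}
\item[(i)] For almost every $Z\in\mathcal Z$ there is $K_Z<\infty$ with the following property. If $\epsilon>0$ and some path is $\epsilon$-suboptimal for both $Z$ and $\bar Z\in\mathcal Z$, then ${\rm dist}(Z,\bar Z)\le K_Z\sqrt\epsilon$.
\item[(ii)] There are $K<\infty$ and $\rho>1$, depending only on $c_{\max}$, with the following property. Let $n\ge3$, and let the columns of $Z$ have norms at most $1/2$ and mutual distances at least $4\delta>0$. Then there are $Z^+,Z^-\in\mathcal Z$, each within distance $\delta$ of $Z$, such that ${\rm dist}(Z^+,Z^-)=2\delta$ and the exact path of $Z^+$ is $K\rho^{-2n}$-suboptimal for $Z^-$.
\end{itemize}
\end{thm}

By part (i), the output of a path-following algorithm pins down the data as its tolerance tends to zero. By part (ii), where $\delta$ can be an absolute constant once $p\gtrsim\log n$, a guarantee valid for all data sets requires at least of order $n$ correct digits. Our results should therefore be read as statements about information, and not as a practical attack on large samples.

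\section{Illustrating examples}
\label{sec:examples}

\head{Gradient flow} Gradient flow is often regarded as a close relative of the $\ell_2$ path \citep{suggala2018,ali2019}, but Theorem~\ref{thm:arc}(i) is false for it. With $u=e^{-\theta_1}$, $v=e^{-\theta_2}$ and $h=2v-u-uv$, let
\[
L=(1+u+2v)^4/256,\qquad \bar L=L+h^2/256 .
\]
The only negative terms of $h^2$ are $-4uv$ and $-4uv^2$, while $(1+u+2v)^4$ contains $24uv$ and $48uv^2$. Moreover $h=0$ at $u=v=1$. So $L$ and $\bar L$ are the exponential losses $n^{-1}\sum_ie^{-z_i^\top\theta}$ of two different data sets of size $256$. Since $\nabla L$ is parallel to $(u,2v)$, the gradient flow of $L$ from the origin stays on the curve $2e^{\theta_1}-e^{\theta_2}=1$, which is $\{h=0\}$. There $\nabla\bar L=\nabla L$, so the two flows coincide for all time. The flow is not straight, so $V=\R^2$ by Corollary~\ref{cor:span}(i), and the two regularization paths agree on no interval.

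\head{Other losses} Smoothness cannot replace Assumption (E). For $p\ge2$, adding a small smooth bump supported away from the path to a strongly convex loss preserves both convexity and the path. For least squares, the path is unchanged when the design and response are multiplied by a common $n\times n$ orthogonal matrix, so the observations cannot be recovered. Theorem~\ref{thm:trace} does not extend to the exponential loss $L$, because $L^2$ is the exponential loss of the $n^2$ points $z_i+z_j$ and its path contains that of $L$.

\head{The hypotheses of Corollary~\ref{cor:data}} If some columns of $Z$ sum to zero, reversing their signs leaves $L_Z$ unchanged. If $w_1,\dots,w_n$ are orthogonal to all columns of $Z$, then the $2n$ points $z_i\pm w_i$ have the same path as $Z$. Hence neither the condition on sums nor the bound on $m$ can simply be dropped.

\section{Discussion}
\label{sec:discussion}
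We have shown that the map from logistic regression data to the $\ell_2$-regularized path is essentially injective, and that $n+1$ grid points are exactly what is needed to invert it almost everywhere. The mechanism is the identity \eqref{eq:opt}, which ties the margins algebraically to their own exponentials.

Two questions remain open. First, our proofs give no efficient reconstruction method and no upper bound on $K_Z$. In particular, we do not know whether polynomially many digits suffice. Second, one may ask whether the exact iterates of a one-step Newton homotopy obey a threshold like that of Theorem~\ref{thm:grid}. Their update is not linear in $Z$ once the fitted probabilities are fixed, so our argument does not cover them.

\appendix
\section{Proofs of main results}
We write $s(u)=1/(1+e^u)$, applied entrywise to vectors and matrices, so that $s'=-s(1-s)$ and $\nabla L_Z(\theta)=-n^{-1}\sum_iz_is(z_i^\top\theta)$. The entrywise product is $\odot$, and $e_1,e_2,\dots$ are standard basis vectors. Since $I+c\nabla^2L\succ0$, the implicit function theorem shows that $\theta(c)$ is real analytic under (E), and that $\theta_Z(c)$ is jointly analytic in $(Z,c)$. We often use the fact that the zero set of a nonzero analytic function on a connected open set is null.

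The following is Theorem 3 of \citet{ax1971}, specialized to the fraction field of the real analytic functions on $\Omega$, with the partial derivatives as derivations.

\head{Ax's theorem} \textit{Let $v_1,\dots,v_r$ be real analytic on a connected open set $\Omega\subset\R^d$, and suppose that no nontrivial rational linear combination of them is constant. Then the transcendence degree of $\R(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})$ over $\R$ is at least $r$ plus the generic rank of the Jacobian $(\partial v_l/\partial x_i)$.}
\vskip .1in

We use it only through the next lemma.

\begin{lem}
\label{lm:decouple}
Let $\Omega\subset\R^d$ be connected and open, let $y:\Omega\to\R^q$ be real analytic, and let $\mathcal A$ be the affine hull of $y(\Omega)$. Suppose that each $y_j$ lies in the field $\R(x_1,\dots,x_d,e^{y_1},\dots,e^{y_q})$. If a polynomial $P$ satisfies $P(x,e^{y(x)})=0$ on $\Omega$, then
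\[
P(x',e^w)=0\quad\text{for all }x'\in\R^d\text{ and all }w\in\mathcal A .
\]
\end{lem}
By clearing denominators, the conclusion extends to rational identities at all points where the denominators are nonzero.

\head{Proof of Lemma \ref{lm:decouple}}
Take a maximal subfamily of the $y_j$ that is linearly independent over $\mathbb Q$ modulo constants, and divide it by a suitable integer. This gives functions $v_1,\dots,v_r$, independent in the same sense, such that
\[
y_j=\beta_j+\sum_{l=1}^r\nu_{jl}v_l,\qquad \beta_j\in\R,\quad\nu_{jl}\in\mathbb Z .
\]
The rational span of finitely many functions is countable. We can therefore choose nonzero reals $\gamma_1,\dots,\gamma_d$, one after another, so that $v_1,\dots,v_r,\gamma_1x_1,\dots,\gamma_dx_d$ are still independent over $\mathbb Q$ modulo constants. Their Jacobian has rank $d$. By Ax's theorem, these functions and their exponentials generate a field of transcendence degree at least $r+2d$.

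By hypothesis, each $v_l$ lies in $\R(x,e^y)\subset\R(x,e^v)$. So this field is generated by the $r+2d$ elements $x_i$, $e^{v_l}$ and $e^{\gamma_ix_i}$, which must then be algebraically independent. It follows that
\[
P\Big(x,\ e^{\beta_1}\prod_lu_l^{\nu_{1l}},\ \dots,\ e^{\beta_q}\prod_lu_l^{\nu_{ql}}\Big)
\]
is zero as a Laurent polynomial in $(x,u)$. Every $w\in\mathcal A$ has the form $w_j=\beta_j+\sum_l\nu_{jl}t_l$ with $t\in\R^r$, and it remains to substitute $x=x'$ and $u_l=e^{t_l}$. \done

\head{Proof of Theorem \ref{thm:rigid}}
By analyticity, $F(c,\theta(c))=0$ on $\Omega=(0,\infty)$. Let $a_1,\dots,a_q$ list all vectors occurring in $F$ or in $\nabla L$, and put $y_j(c)=a_j^\top\theta(c)$. By \eqref{eq:opt}, $y_j=-c\,a_j^\top\nabla L(\theta(c))$ lies in $\R(c,e^y)$. The affine hull of $\theta(\Omega)$ is closed, so it contains $\theta(0)=\bm0$ and equals $V$. Thus $\mathcal A=\{(a_j^\top v)_{j\le q}:v\in V\}$. Now apply Lemma~\ref{lm:decouple} to the numerator of $F$. \done

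\head{Proof of Corollary \ref{cor:span}}
If $u\perp V$, then $u^\top\nabla L$ vanishes along the path by \eqref{eq:opt}, and hence on $V$ by Theorem~\ref{thm:rigid}. So $\nabla L(V)\subset V$. Conversely, suppose that a subspace $V'$ is invariant under the gradient of a differentiable convex function $h$. At the minimizer of $ch+\frac12\|\cdot\|_2^2$ over $V'$, the gradient of this objective lies both in $V'$ and in its orthogonal complement, so it vanishes. Hence the path of $h$ lies in $V'$. Taking $h=L$ proves (i).

For (ii), the function $P(c,-c\nabla L(\theta))$ is admissible and vanishes along the path. Theorem~\ref{thm:rigid} gives $P(c,-cg)=0$ for all $c\in\R$ and all $g$ in the closure $G$ of $\nabla L(V)$. It suffices to show that $G$ has nonempty interior in $V$.

Choose a basis $g_1,\dots,g_r$ of $V$ consisting of gradients along the path. Let $g$ lie in the simplex with vertices $\bm0,g_1,\dots,g_r$, and put $h(\theta)=L(\theta)-g^\top\theta$. This is a convex combination of functions that are bounded below, so it is bounded below. Since $\nabla h(V)\subset V$, the path $\theta_h$ of $h$ lies in $V$. Comparing objective values at $\theta_h(c)$ and $\bm0$ gives
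\[
\|\nabla L(\theta_h(c))-g\|_2^2=\frac{\|\theta_h(c)\|_2^2}{c^2}\le\frac{2(h(\bm0)-\inf h)}c\longrightarrow0\quad\text{as }c\to\infty .
\]
So $G$ contains the simplex. \done

\head{Proof of Theorem \ref{thm:arc}}
If the paths agree on an interval, then $\nabla L-\nabla\bar L$ vanishes on that arc by \eqref{eq:opt}, and hence on $V$ by Theorem~\ref{thm:rigid}. Conversely, if the gradients agree on $V$, then $\theta(c)$ satisfies the optimality condition for $\bar L$. This proves (i).

By \eqref{eq:opt}, $\frac{d}{dc}\frac12\|\theta(c)\|_2^2=-c\frac d{dc}L(\theta(c))$, and likewise for $\bar L$. Both paths are analytic and start at $\bm0$, so (a) and (b) are equivalent. Clearly (c) implies (a).

Assume (a). The loss $L(u)+\bar L(\bar u)$ on $\R^{2p}$ satisfies (E), and its path is $(\theta(c),\bar\theta(c))$. By Corollary~\ref{cor:span}(ii), the polynomial $\|u\|_2^2-\|\bar u\|_2^2$ vanishes on the span of this path. That span is therefore the graph of a linear isometry defined on $V$. Extending the isometry to $\R^p$ gives (c). \done

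\head{Proof of Theorem \ref{thm:trace}}
Since $V\ne\{\bm0\}$, we have $\nabla L(\bm0)\ne\bm0$ and $\theta(c)\ne\bm0$ for $c>0$. At each point of the common arc, both gradients are negative multiples of that point. The $2\times2$ minors of the matrix $(\nabla L,\nabla\bar L)$ are admissible and vanish on the arc, so they vanish on $V$. In particular, $\nabla\bar L(\bm0)=\kappa\nabla L(\bm0)$ for some $\kappa$.

Because $s(u)+s(-u)=1$, both losses obey the identity
\begin{equation}
\label{eq:sym}
\nabla L(v)+\nabla L(-v)=2\nabla L(\bm0).
\end{equation}
Let $V_0$ be the set of $v\in V$ for which $\nabla L(v)$ and $\nabla L(\bm0)$ are linearly independent. It is nonempty, since the gradients along the path span $V$, and so it is dense in $V$ by analyticity. For $v\in V_0$, the vectors $\nabla L(v)$ and $\nabla L(-v)$ are independent by \eqref{eq:sym}, and $\nabla\bar L(\pm v)=\kappa_\pm\nabla L(\pm v)$ for some scalars $\kappa_\pm$. Applying \eqref{eq:sym} to both losses yields
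\[
\kappa_+\nabla L(v)+\kappa_-\nabla L(-v)=\kappa\nabla L(v)+\kappa\nabla L(-v).
\]
Thus $\kappa_+=\kappa$. By continuity $\nabla\bar L=\kappa\nabla L$ on $V$, and evaluation on the arc shows that $\kappa>0$. \done

\head{Proof of Corollary \ref{cor:data}}
We have $b=-2n\nabla L_Z(\bm0)\in V$ and
\begin{equation}
\label{eq:line}
2n\nabla L_Z(2xb)=-b+\sum_{i=1}^nz_i\tanh(xz_i^\top b),\qquad x\in\R .
\end{equation}
The constant function and the functions $\tanh(ax)$, $a>0$, are linearly independent, because $1-\tanh(ax)\sim2e^{-2ax}$ as $x\to\infty$. The left side of \eqref{eq:line} lies in $V$, so regularity implies that every $z_i$ lies in $V$. Hence $\dim V\ge{\rm rank}\,Z$.

Under either hypothesis of (i), Theorem~\ref{thm:arc} or Theorem~\ref{thm:trace} now gives $\nabla L_{\bar Z}=\kappa\nabla L_Z$ on the line $\R b$, with $\kappa>0$. Expand both sides as in \eqref{eq:line}. Each of the $n$ distinct positive numbers $|z_i^\top b|$ must occur among the $m\le n$ numbers $|\bar z_j^\top b|$. So $m=n$, and after reordering there are signs $\sigma_i$ with
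\[
\sigma_i\bar z_i^\top b=z_i^\top b,\qquad \sigma_i\bar z_i=\kappa z_i,\qquad \sum_i\bar z_i=\kappa b .
\]
The first two relations force $\kappa=1$. The third then says that the $z_i$ with $\sigma_i=-1$ sum to zero, so there are none. This proves (i). For (ii), Theorem~\ref{thm:arc}(ii) provides an orthogonal $O$ such that $O^\top\bar Z$ has the same path as $Z$, and (i) applies. \done

\vskip .1in
Two more lemmas are needed for Theorem~\ref{thm:grid}. Put $D=n^{-1}{\rm diag}(c_1,\dots,c_N)$, and define the $n\times N$ matrices $M=M(Z)=Z^\top\Phi(Z)$ and $S=S(Z)=s(M)$. The optimality conditions at the grid points give
\begin{equation}
\label{eq:matrix}
\Phi(Z)=ZSD,\qquad M=Z^\top ZSD .
\end{equation}

\begin{lem}
\label{lm:indep}
For all $n,p,N\ge1$, the map $M$ sends each nonempty open subset of $\R^{p\times n}$ to a set with affine hull $\R^{n\times N}$. Moreover, the entries of $Z$ and $S(Z)$ are algebraically independent functions of $Z$.
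\end{lem}

\head{Proof of Lemma \ref{lm:indep}}
By \eqref{eq:matrix}, Lemma~\ref{lm:decouple} applies with $x=Z$ and $y=M$. Suppose that ${\rm tr}(Q^\top M)$ is constant on a nonempty open set. Then it vanishes everywhere, by analyticity and $M(0)=0$. Applying Lemma~\ref{lm:decouple} to the identity ${\rm tr}(Q^\top Z^\top ZSD)=0$ gives
\[
{\rm tr}\big(Q^\top W^\top W\,S(Z)D\big)=0\quad\text{for all }W,Z\in\R^{p\times n}.
\]
The choice $W=e_1e_i^\top$ yields $\sum_kQ_{ik}c_kS_{ik}(Z)=0$.

Let every column of $Z$ equal $\sqrt x\,e_1$, with $x>0$. Then $M_{ik}=xc_kS_{ik}=\mu(c_kx)$, where $\mu$ is the inverse function of $u\mapsto u(1+e^u)$. So $\sum_kQ_{ik}\mu(c_kx)=0$ for all $x>0$. The function $\mu$ is analytic on $[0,\infty)$ and grows logarithmically, so infinitely many of its Taylor coefficients at $0$ are nonzero. Hence $\sum_kQ_{ik}c_k^j=0$ for infinitely many $j$. The $c_k$ are positive and distinct, so letting $j\to\infty$ shows that $Q=0$. This proves the first claim.

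By Lemma~\ref{lm:decouple}, a polynomial relation between $Z$ and $S(Z)$ now holds on all of $\R^{p\times n}\times(0,1)^{n\times N}$, and is therefore trivial. \done

\begin{lem}
\label{lm:immersion}
Let $N\ge n$. There is an open set $\mathcal G\subset\R^{p\times n}$ with null complement on which $S$ has rank $n$ and the differential $d\Phi$ is injective. It contains a matrix $(Z_0,\bm0)$ whose last column is zero. If $n\ge2$, the columns of $Z_0$ can be taken to have nonzero sum.
\end{lem}

\head{Proof of Lemma \ref{lm:immersion}}
If $d\Phi(\Delta)=0$, then differentiating $\Phi=Z\,s(Z^\top\Phi)D$ gives
\[
\mathcal T(\Delta):=\Delta S-Z\big[S\odot(1-S)\odot(\Delta^\top ZSD)\big]=0 .
\]
The coefficients of the linear map $\mathcal T$ are polynomials in $(Z,S)$. Regard $Z$ and $S$ as free variables, and set $R(Z,S)=\det(\mathcal T^\top\mathcal T)\det(SS^\top)$. Then $R(0,S)\ne0$ whenever $S$ has rank $n$. Let $\mathcal G=\{Z:R(Z,S(Z))\ne0\}$.

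For $Z=(Z_0,\bm0)$, the last row of $S(Z)$ is $(\frac12,\dots,\frac12)$. If $n=1$, this already shows that $0\in\mathcal G$. If $n\ge2$, the other rows form the matrix $S_0$ associated with $Z_0$ and the grid $c_k(n-1)/n$. The resulting polynomial in $(Z_0,S_0)$ is nonzero, as is seen by taking $Z_0=0$ and completing the last row to a matrix of rank $n$. By Lemma~\ref{lm:indep} and analyticity, $(Z_0,\bm0)\in\mathcal G$ for almost every $Z_0$. In both cases the analytic function $R(Z,S(Z))$ is not identically zero, so $\mathcal G$ has null complement. \done

\head{Proof of Theorem \ref{thm:grid}}
The rank of $d\Phi$ takes its maximal value, which is at most $pN$, on an open set with null complement. If $N<n$, the constant rank theorem shows that the fibers of $\Phi$ in that set have positive dimension. This proves (iii).

Let $N\ge n$. Let $E$ consist of the solution matrices of all data sets that lie in $\R^{p\times n}\setminus\mathcal G$ or have fewer than $n$ columns. The solution maps are locally Lipschitz, so $E$ has $np$-dimensional Hausdorff measure zero. Since $\Phi$ is locally bi-Lipschitz on $\mathcal G$, the set $\Phi^{-1}(E)$ is null. Thus almost every $Z$ lies in $\mathcal G$ together with all of its competitors.

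\vskip .05in\noindent\textit{Part (ii).}
For such $Z$, the fiber of $\Phi$ is discrete. It is defined by polynomial equations in the entries of $\bar Z$ and finitely many exponentials of linear forms in these entries. Sets of this kind have finitely many connected components \citep{khovanskii1991}, so the fiber is finite.

For $N=n$, the inverse function theorem gives a bounded neighborhood $\mathcal U$ of the matrix $(Z_0,\bm0)$ in Lemma~\ref{lm:immersion} such that $\Phi(\mathcal U)$ is open. We claim that
\begin{equation}
\label{eq:escape}
\Phi(Z_0,\tau w)\longrightarrow\Phi(Z_0,\bm0)\quad\text{as }\tau\to\infty
\end{equation}
for some $w\ne\bm0$. If $n=1$, take $w=e_1$, for which $\|\Phi(\tau w)\|_2=\mu(c_1\tau^2)/\tau\to0$. If $n\ge2$, let $w$ be the sum of the columns of $Z_0$, and let $\theta_k$ be the columns of $\Phi(Z_0,\bm0)$. Monotonicity of the gradient and \eqref{eq:opt} give $w^\top\theta_k\ge2n\|\theta_k\|_2^2/c_k>0$. At $\theta_k$, the objective in \eqref{eq:path} for the data $(Z_0,\tau w)$ and $c=c_k$ has gradient $-(c_k/n)\tau s(\tau w^\top\theta_k)w$, which tends to zero. Strong convexity gives \eqref{eq:escape}.

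For large $\tau$, every $Z$ near $(Z_0,\tau w)$ therefore satisfies $\Phi(Z)\in\Phi(\mathcal U)$ and has larger Frobenius norm than every member of $\mathcal U$. Such a $Z$ has a competitor in $\mathcal U$.

\vskip .05in\noindent\textit{Part (i).}
Let $N\ge n+1$, and suppose that the set of $Z\in\mathcal G$ with a competitor in $\mathcal G$ is not null. We reach a contradiction in four steps.

\vskip .05in\noindent\textit{Step 1: an analytic family of competitors.}
Cover $\mathcal G$ by countably many open sets $\mathcal U\subset\mathcal G$ on each of which $\pi\circ\Phi$ is an analytic diffeomorphism onto an open set, for some projection $\pi$ onto $np$ coordinates. A competitor of $Z$ lying in $\mathcal U$ must equal
\[
\Psi(Z)=(\pi\circ\Phi|_{\mathcal U})^{-1}\big(\pi(\Phi(Z))\big).
\]
This map is analytic on an open subset of $\mathcal G$, which has countably many components. So for some $\mathcal U$ and some component $\Omega$, the matrix $\Psi(Z)$ is a competitor of $Z$ on a subset of $\Omega$ that is not null. By analyticity, $\Phi\circ\Psi=\Phi$ on $\Omega$. Since $d\Phi$ is injective, $d\Psi$ is invertible and $\Psi(\Omega)$ is open.

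Write $\bar Z=\Psi(Z)$, $\bar M=M(\bar Z)$ and $\bar S=s(\bar M)$. By \eqref{eq:matrix}, $ZS=\bar Z\bar S$. With $A=S\bar S^\top(\bar S\bar S^\top)^{-1}$, this gives
\begin{equation}
\label{eq:A}
\bar Z=ZA,\qquad Z(S-A\bar S)=0,\qquad \bar M=A^\top Z^\top ZSD .
\end{equation}
So Lemma~\ref{lm:decouple} applies on $\Omega$ with $x=Z$ and $y=(M,\bar M)$. By Lemma~\ref{lm:indep}, the affine hull $\mathcal A$ projects onto each of the two factors $\R^{n\times N}$.

Let $\mathcal A_0$ be the set of $(U,\bar U)\in\mathcal A$ for which $s(U)$ and $s(\bar U)$ have rank $n$. It is open in $\mathcal A$ and contains $y(\Omega)$, so its two projections are nonempty open sets. Define $A$ on $\mathcal A_0$ by the same formula, with $s(U),s(\bar U)$ in place of $S,\bar S$. Lemma~\ref{lm:decouple} allows us to replace $Z$ by an arbitrary matrix in the middle identity of \eqref{eq:A}. Therefore
\begin{equation}
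\label{eq:rows}
s(U)=A\,s(\bar U)\quad\text{on }\mathcal A_0 .
\end{equation}
In particular, $s(U)$ and $s(\bar U)$ have the same row space.

\vskip .05in\noindent\textit{Step 2: $\mathcal A$ is a graph.}
Suppose that $(0,Q)$ is a direction of $\mathcal A$ with $Q_{jk}\ne0$. Take $(U,\bar U)\in\mathcal A_0$ and put $T=s(\bar U)$. By \eqref{eq:rows}, the row space of $s(\bar U+\tau Q)$ is constant for small $\tau$. Differentiating at $\tau=0$ shows that the $j$th row of $Q\odot T\odot(1-T)$ lies in the row space of $T$. So appending this row to $T$ gives a matrix of rank at most $n$. This is a polynomial condition that holds on an open set, and hence for every $T\in\R^{n\times N}$.

Now let the $j$th row of $T$ have $\frac12$ in position $k$ and $1$ elsewhere. The appended row is $\frac14Q_{jk}e_k^\top$, which is independent of the $j$th row because $N\ge2$. Since $N\ge n+1$, the other $n-1$ rows can be chosen to give rank $n+1$, a contradiction. Hence $\mathcal A$ is the graph of an affine map $\bar U=\Lambda(U)+U_0$, with $\Lambda$ linear.

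\vskip .05in\noindent\textit{Step 3: $A$ is constant.}
On $\Omega$ we have $A^\top Z^\top ZSD=\Lambda(Z^\top ZSD)+U_0$. By Lemma~\ref{lm:decouple},
\[
A^\top W^\top W s(U)D=\Lambda\big(W^\top Ws(U)D\big)+U_0
\]
for all $W\in\R^{p\times n}$ and $(U,\bar U)\in\mathcal A_0$. Taking $W=0$ gives $U_0=0$. Summing over $W=e_1e_i^\top$, $i=1,\dots,n$, gives
\begin{equation}
\label{eq:Lambda}
A^\top s(U)D=\Lambda\big(s(U)D\big)\quad\text{on }\mathcal A_0 .
\end{equation}
So stacking $T$ on $\Lambda(T)$ produces a matrix of rank at most $n$ for all $T$ in an open set, and hence for all $T$. If $T$ has rank $n$, it follows that $Tv=\bm0$ implies $\Lambda(T)v=\bm0$. For fixed $v\ne\bm0$, matrices of rank $n$ are dense in $\{T:Tv=\bm0\}$, because $N-1\ge n$. The implication therefore holds for every $T$.

Consequently the $j$th row of $\Lambda(e_iu^\top)$ is a multiple of $u^\top$ for every $u\in\R^N$. This row depends linearly on $u$, so it equals $B_{ji}u^\top$ for a constant $B_{ji}$. Thus $\Lambda(T)=BT$, and \eqref{eq:Lambda} gives $A=B^\top$ on $\mathcal A_0$.

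\vskip .05in\noindent\textit{Step 4: $B$ is a permutation matrix.}
By \eqref{eq:rows} and analyticity, $s(u)=B^\top s(Bu)$ for all $u\in\R^n$. We compare terms using $s(x)=\frac12-\frac x4+\frac{x^3}{48}+\cdots$. The linear terms give $B^\top B=I$. The cubic terms, paired with $u$, give $\sum_iu_i^4=\sum_j(Bu)_j^4$. Hence $\sum_jB_{ji}^2=\sum_jB_{ji}^4=1$ for each $i$, so $B$ is a signed permutation matrix. The constant terms show that each column of $B$ sums to one, so all signs are positive. By \eqref{eq:A}, $\Psi(Z)=ZB^\top$ is a reordering of $Z$ throughout $\Omega$, contrary to Step 1. \done

\head{Proof of Corollary \ref{cor:scalar}}
Let $h(\bar Z,c)=L_{\bar Z}(\theta_{\bar Z}(c))-L_Z(\theta_Z(c))$. If $\bar Z$ is not of the stated form, then $h(\bar Z,\cdot)$ is not identically zero, by Corollary~\ref{cor:data}. Each of its zeros has finite order, and so lies in one of the sets $\{\partial_c^jh=0,\ \partial_c^{j+1}h\ne0\}$, $j\ge0$. By the implicit function theorem, these sets are covered by countably many analytic graphs $c=\gamma(\bar Z)$. Every exceptional grid thus belongs to the image of one of countably many analytic maps $\bar Z\mapsto(\gamma_1(\bar Z),\dots,\gamma_N(\bar Z))$. These images are null because $N>np$. \done

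\head{Proof of Theorem \ref{thm:approx}}
For (i), fix $n+1$ grid points in $(0,c_{\max}]$, and let $Z\in\mathcal G\cap\mathcal Z$ have no competitor. The inequality ${\rm dist}(Z,\bar Z)\le K'\|\Phi(Z)-\Phi(\bar Z)\|_F$ holds for some $K'$ near the reorderings of $Z$, where $d\Phi$ is injective. After increasing $K'$, it holds on the rest of $\mathcal Z$ by compactness. Since $f_{Z,c}$ is $(1+c)^{-1}$-strongly convex, a common $\epsilon$-suboptimal path forces $\|\theta_Z(c_k)-\theta_{\bar Z}(c_k)\|_2\le2\sqrt{2(1+c_{\max})\epsilon}$ for each $k$. This proves (i).

For (ii), we first extend the path of any data set in $\mathcal Z$ to complex $c$. Let $L$ be its loss, and put $\eta=1/(16(1+c_{\max}))$. If $|{\rm Im}\,u|\le1$, then ${\rm Re}\,e^{\pm u}>0$. So $|s(u)|$, $|1-s(u)|$ and $|s'(u)|$ are at most $1$, and $|s''(u)|\le2$. Fix $c_0\in[0,c_{\max}]$, and write $\theta_0=\theta(c_0)$ and $H_0=\nabla^2L(\theta_0)$. For $\xi\in\mathbb C^p$ with $\|\xi\|_2\le1$, it follows that
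\[
\|\nabla L(\theta_0+\xi)\|_2\le1,\qquad\|\nabla^2L(\theta_0+\xi)\|_2\le1,\qquad\|\nabla^2L(\theta_0+\xi)-H_0\|_2\le2\|\xi\|_2 .
\]
For complex $c$ with $|c-c_0|<\eta$, consider
\[
\Gamma(\xi)=\xi-(I+c_0H_0)^{-1}\big(\theta_0+\xi+c\nabla L(\theta_0+\xi)\big).
\]
We have $\|\Gamma(\bm0)\|_2\le\eta$, and on the ball $\|\xi\|_2\le2\eta$ the derivative of $\Gamma$ has norm at most $\eta+4c_{\max}\eta\le\frac12$. So $\Gamma$ is a contraction of this ball. Its fixed point is holomorphic in $c$ and equals $\theta(c)-\theta_0$ for real $c\ge0$. Extensions on overlapping discs agree on a real segment, and hence coincide. Thus the path is holomorphic, with norm at most $1+c_{\max}$, within distance $\eta$ of $[0,c_{\max}]$.

This region contains the Bernstein ellipse of $[0,c_{\max}]$ with parameter $\rho=1+\eta/c_{\max}$, whose semi-minor axis is at most $\eta/2$. A function that is holomorphic and bounded by $K_0$ in this ellipse differs on $[0,c_{\max}]$ from its interpolant at $r+1$ Chebyshev points by at most $4K_0\rho^{-r}/(\rho-1)$ \citep[Theorem 8.2]{trefethen2013}.

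Now let $\Phi$ evaluate the path at the $n-1$ Chebyshev points of $[0,c_{\max}]$. We use the antipodal argument that is standard for nonlinear widths \citep{devore1989}. The set $\{\Delta:\max_i\|\Delta_i\|_2=\delta\}$ is a symmetric sphere of dimension $np-1\ge(n-1)p$. By the Borsuk--Ulam theorem, it contains a point with $\Phi(Z+\Delta)=\Phi(Z-\Delta)$. Put $Z^\pm=Z\pm\Delta$. These lie in $\mathcal Z$ because $\delta\le\frac14$. The identity matching has cost $2\delta$ and any other has cost at least $4\delta-2\delta$, so ${\rm dist}(Z^+,Z^-)=2\delta$.

For each real unit vector $u$, the interpolant of $u^\top(\theta_{Z^+}-\theta_{Z^-})$ is zero. Therefore
\[
\sup_{0\le c\le c_{\max}}\|\theta_{Z^+}(c)-\theta_{Z^-}(c)\|_2\le\frac{8(1+c_{\max})}{\rho-1}\,\rho^{2-n}.
\]
The gradient of $f_{Z^-,c}$ is $1$-Lipschitz, so the suboptimality of $\theta_{Z^+}$ for $Z^-$ is at most half the square of this bound. \done

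\end{document}
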